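\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{When does switched control fill a cell? An $h^3$ threshold for discretized 1D reaction-diffusion equations and a dimension-free criterion for linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a contractive scalar 1D reaction-diffusion equation, discretized with mesh $h$ and controlled at one end by $m\ge2$ equally spaced values with switching period $\tau$. We ask when the targets whose optimal cost tends to zero with the horizon form a set with non-empty interior. We show that the threshold is $\tau\asymp h^3\log m$, and we find its exact constant as $m\to\infty$ and $h\to0$. Below it, the $m$ values reach in the limit every target that real-valued controls reach while keeping a fixed margin from the extreme values. Above it, almost every target is missed. We also treat all stable controllable single-input linear systems, with transition matrix $A$. The set is null if $m|\det A|<1$, and we prove that it has interior points if $m|\det A|\ge9$, or if $|\det A|\ge0.9993$, whatever the dimension. This answers a question of Hare and Sidorov on self-affine sets.
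\end{abstract}

\section{Introduction}

\subsection{Reachability with finitely many modes}

Le Co\"ent and Fribourg \cite{LF} steer a spatially discretized reaction-diffusion equation towards a target, using a finite set of boundary values (``modes'') switched with period $\tau$. They assume that the one-sided Lipschitz (OSL) constant is negative, divide the state space into cells, and apply dynamic programming. Their error bound compares the result with the best cost that the modes allow. It does not say how much is lost by having only finitely many modes.

As the horizon grows, this best cost converges to the distance from the target to a compact {\em limit set} $\K$. We ask: {\em how fast must one switch for $\K$ to contain a whole cell of a sufficiently fine grid?} The stability condition of the explicit Euler scheme suggests $\tau\asymp h^2$. The answer is $\tau\asymp h^3\log m$, for $m$ equally spaced values at one end and any $C^1$ reaction term that keeps the system contractive and the states in $[0,1]$ (Theorem~\ref{th:1}). For the time-continuous system on $[0,L]$ with diffusion constant $\sigma$, the transition takes place at
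$$\tau=(1+o(1))\,\frac{h^3\log m}{2\sigma L}\qquad(m\to\infty,\ h\to0).$$
Necessity is a volume count, as in the data-rate theorems of control theory \cite{NE}. The work lies in sufficiency.

\subsection{Rounding of controls}

The standard way to turn a real-valued control into a finite-valued one is sum-up rounding, which causes a state error $O(\tau)$ \cite{SBD}. We need an error that tends to zero with the horizon while $\tau$ stays fixed. We round backwards in time, and cancel each rounding error exactly by changing a few earlier inputs.

For linear systems this mechanism is known from sigma-delta quantization and simultaneous expansions \cite{G03,G08,DJK}. Our additions are filters adapted to the diffusion spectrum and a way to handle the nonlinearity. The corrections are ratios of determinants that expand into positive terms, so the reaction changes them only by a controlled factor, however ill-conditioned the system is.

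\subsection{Self-affine sets}

For a linear system in $\R^d$ with transition matrix $A$, the set $\K$ is self-affine. For diagonal systems its dimension is known under hypotheses that exclude overlaps \cite{R23,R26}, but full dimension does not imply interior points. The closest result that we know is due to Hare and Sidorov \cite[Theorem 1.1]{HS}: with two modes and a cyclic input vector, $\K$ has interior points if $|\det A|\ge2^{-1/d}$. For the discretized heat equation this requires $\tau=O(h^4)$. They ask whether $2^{-1/d}$ can be replaced by a constant independent of $d$ \cite[Remark 1.2]{HS}.

Theorem~\ref{th:2} shows that it can. It also shows that, for $m$ equally spaced inputs, the volume condition $m|\det A|\ge1$ is sufficient up to a factor~$9$. This covers controllable linear reaction-diffusion systems in any space dimension.

\subsection{Vector balancing}

The proof of Theorem~\ref{th:2} borrows from discrepancy theory. Banaszczyk \cite{Ban} finds a large convex set inside the union of two translates of a large convex set. In their work on the Koml\'os problem, Guo, Fang and Lu \cite{GFL} measure largeness by the existence of a density with small directional derivatives. Lemma~\ref{lem:trim} is a Dirichlet-energy form of their lemma, and we claim neither its idea nor this variant. We cite \cite{GFL} from memory, and therefore give a full proof. The new step is to combine it with Stam's inequality \cite{Stam}, in coordinates given by the controllability Gramian. This compensates for the contraction of the dynamics at every step.

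\medskip
Section~\ref{ss:system} defines the system and its limit set. Sections~\ref{ss:det} and \ref{ss:filter} provide the two tools for rounding, and Section~\ref{ss:threshold} proves the threshold. Section~\ref{ss:linear} treats linear systems, and Section~\ref{sec:final} lists what remains open. Two proofs are deferred to the appendices.

\section{Limit Sets of Switched Reaction-Diffusion Systems}

We consider $\partial_t{\bf y}=\sigma\partial_x^2{\bf y}+f({\bf y})$ on $[0,L]$, with a control ${\bf y}(t,0)=u(t)$ and a fixed value ${\bf y}(t,L)=u_L\in[0,1]$. We assume $f\in C^1([0,1])$ and $f(0)\ge0\ge f(1)$, and we put $\ell=\max|f'|$. We extend $f$ to $\R$ by its tangent lines at $0$ and $1$, which does not change the range of $f'$.

\subsection{The discretized system}\label{ss:system}

Let $M\ge2$ and $h=L/(M+1)$, and let ${\cal L}_h=h^{-2}\,\mathrm{tridiag}(1,-2,1)$ be of size $M$. As in \cite{LF}, the discretized system is
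\begin{equation}\label{eq:ode}
\dot y=\sigma{\cal L}_hy+\sigma h^{-2}(ue_1+u_Le_M)+f(y),
\end{equation}
where $f$ acts on each coordinate. For $u\in\R$, let $F_u$ be the map that advances the state by one period $\tau$. It may be either the exact flow of \eqref{eq:ode}, in which case we set $\Delta t=0$, or the composition of $\nu\ge1$ explicit Euler steps of length $\Delta t=\tau/\nu$. The OSL constant is
$$\lambda=\max f'-\frac{2\sigma}{h^2}\Big(1-\cos\frac{\pi}{M+1}\Big).$$
Until Section~\ref{ss:linear} we assume
$$(H):\qquad\lambda<0\quad\mbox{and}\quad\Delta t\,(4\sigma h^{-2}+2\ell)\le\tfrac12 .$$
The Jacobian of an Euler step is
$$J=J_0+\Delta t\,\mathrm{diag}(f'(y)),\qquad J_0=I+\Delta t\,\sigma{\cal L}_h .$$
It is symmetric, with non-negative entries and spectrum in $[\frac12,1+\lambda\Delta t]$. Hence $F_u$ contracts Euclidean distances by the factor $e^{\lambda\tau}$, and it preserves $S=[0,1]^M$ when $u\in[0,1]$. The same holds for the exact flow.

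For a pattern $w=(w_0,\dots,w_{k-1})$ we write $F_w=F_{w_0}\circ\dots\circ F_{w_{k-1}}$. Thus $w_0$ is applied {\em last}.

\begin{definition}
Let $V\subset[0,1]$ be compact and non-empty. The {\em limit set} $\K(V)$ is the unique non-empty compact subset of $S$ such that $\K(V)=\bigcup_{u\in V}F_u(\K(V))$. For a target $y_f$, the {\em value function} is ${\bf v}_k^V(y)=\min_{w\in V^k}\|F_w(y)-y_f\|$.
\end{definition}

Existence and uniqueness follow from the contraction principle in the Hausdorff metric. Since $S$ has diameter $\sqrt M$, we have, for $y\in S$,
\begin{equation}\label{eq:value}
\big|{\bf v}^V_k(y)-\dist(y_f,\K(V))\big|\le\sqrt M\,e^{\lambda k\tau}.
\end{equation}
So $\K(V)$ is exactly the set of targets whose optimal cost tends to zero.

From now on, $V$ consists of $m\ge2$ equally spaced values from $v_-$ to $v_+$, with spacing $\eta=(v_+-v_-)/(m-1)$. For $0<\delta<\frac12$ we compare it with the interval
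$$I_\delta=[v_-+\delta(v_+-v_-),\ v_+-\delta(v_+-v_-)].$$
If $f$ is replaced by $0$, then $F_u(y)=By+ub+\mathrm{const}$, with $B=J_0^\nu$ or $B=e^{\tau\sigma{\cal L}_h}$. The parameter that governs the problem is
$$a=-\log\det B .$$
For the exact flow, $a=2M\sigma\tau/h^2$. In all cases, the inequalities $x\le-\log(1-x)\le2x$ on $[0,\frac12]$ give
\begin{equation}\label{eq:a}
2M\sigma\tau/h^2\le a\le4M\sigma\tau/h^2,\qquad e^{-4a/M}\le q_i<1,
\end{equation}
where $q_1,\dots,q_M$ are the eigenvalues of $B$. In particular $a\asymp\sigma L\tau/h^3$.

\subsection{Sensitivity determinants}\label{ss:det}

\begin{lemma}\label{lem:det}
Let $y\in\R^M$, $w\in\R^{n+1}$ and $g_i=\partial F_w(y)/\partial w_i$. For $0\le i_1<\dots<i_M\le n$, the denominator below is non-zero, and
$$e^{-\kappa}\le\frac{\det(g_{i_1},\dots,g_{i_M})}{\det(B^{i_1}b,\dots,B^{i_M}b)}\le e^{\kappa},\qquad\kappa=4\ell\tau M(n+1).$$
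\end{lemma}

\begin{proof}
The $q_i$ are distinct and positive. Every eigenvector of ${\cal L}_h$ has a non-zero first entry, so $b$ has a non-zero component along each of them. If the denominator vanished, some non-zero polynomial with at most $M$ terms would have $M$ positive roots. Descartes' rule of signs excludes this.

Consider the minor of a tridiagonal matrix with rows $r_1<\dots<r_k$ and columns $c_1<\dots<c_k$. If $r_s\ne c_s$, the submatrix is block triangular with respect to a cut just before position $s$, and also just after it. So the minor is the product of the entries $(r_s,c_s)$ with $r_s\neq c_s$ and of principal minors of total size at most $M$ (cf.\ \cite{GK}).

The matrices $J$ and $J_0$ have the same non-negative off-diagonal entries. The eigenvalues of a principal submatrix of $J_0$ are at least $\frac12$, and passing to $J$ moves each by at most $\ell\Delta t\le\frac14$. Hence all minors of $J_0$ are non-negative, and each minor of $J$ equals that of $J_0$ times a factor in $[e^{-4\ell M\Delta t},e^{4\ell M\Delta t}]$.

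Let $J_1,J_2,\dots$ be the Jacobians of the Euler steps along the trajectory, numbered from the last one. Then
$$g_i=\sigma h^{-2}\Delta t\sum_{s=i\nu}^{(i+1)\nu-1}J_1\cdots J_s\,e_1 .$$
Up to the factor $(\sigma h^{-2}\Delta t)^M$, the product $g_{i_1}\wedge\dots\wedge g_{i_M}$ is therefore a sum, over certain $s_1<\dots<s_M$, of the terms
$$(J_1\cdots J_{s_1})^{\wedge M}\Big[e_1\wedge(J_{s_1+1}\cdots J_{s_2})^{\wedge(M-1)}\big[e_1\wedge\cdots\big]\Big].$$
In the standard bases, the entries of $J_s^{\wedge k}$ are the minors of $J_s$, and the entries of $\xi\mapsto e_1\wedge\xi$ are $0$ or $1$. So the numerator is a sum of non-negative products, each containing at most one minor from each of the $(n+1)\nu$ steps. The denominator is the same sum with $J_0$ in place of every $J_s$. Termwise comparison proves the claim.

For the exact flow, let $\nu\to\infty$. The Euler maps converge together with their first derivatives, and $\kappa$ does not depend on $\nu$. \hfill$\Box$
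\end{proof}

\subsection{Sparse filters}\label{ss:filter}

\begin{definition}
A {\em filter} for $q_1,\dots,q_M>0$ (repetitions allowed) is a real polynomial
$$P(z)=1-\sum_{j=1}^Mp_jz^{n_j},\qquad1\le n_1<\dots<n_M,$$
divisible by $\prod_i(z-q_i)$. Its {\em length} is $n_M+1$ and its {\em weight} is $\sum_j|p_j|$.
\end{definition}

By Descartes' rule there is exactly one filter with given exponents. Its coefficients are non-zero and alternate in sign, and it has no further positive root. The next lemma is a classical kind of comparison for Descartes systems (cf.\ \cite{BE}).

\begin{lemma}\label{lem:mono}
For fixed exponents, each $|p_j|$ decreases when a root $q_i$ increases.
\end{lemma}

\begin{proof}
Let $P$ and $\tilde P$ have the same roots, except that $q$ is replaced by $\tilde q>q$. Let $R=\prod(1-z/q_i)$, taken over the $M-1$ common roots. The polynomial $\tilde P/R$ is positive on $[0,\tilde q)$, so $(P-\tilde P)/R$ is negative at $q$.

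The difference $P-\tilde P$ has at most $M$ terms and at least $M-1$ positive roots. Hence its $M$ coefficients alternate in sign, and $(P-\tilde P)/R$ has no positive root. Its lowest coefficient is therefore negative, like the coefficient of $z^{n_1}$ in $P$ and in $\tilde P$. So $p_j-\tilde p_j$, $p_j$ and $\tilde p_j$ have the same sign for every $j$. \hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:filter}
Let $M\ge2$, $q_1,\dots,q_M\in(0,1)$ and $a=-\sum_i\log q_i$.
\begin{enumerate}
\item If $\gamma\ge1$ is an integer and $q_i\ge e^{-1/(2\gamma M)}$ for all $i$, there is a filter of length at most $\gamma M^2$ and weight at most $e^{6/\gamma}$.
\item If $1/M\le\mu\le1$, there is a filter of length at most $11M/\mu$ and weight at most $11(1+a+M\mu)\,e^{a+M\mu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two constructions are given in Appendix 1.
\end{proof}

\subsection{The switching threshold}\label{ss:threshold}

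The next proposition rounds all inputs except the $n$ earliest ones, without any change in the final state.

\begin{proposition}\label{prop:round}
Suppose that the eigenvalues of $B$ have a filter of length $n+1$ and weight $\Lambda$ such that
\begin{equation}\label{eq:cond}
\Lambda':=\Lambda\,e^{8\ell\tau M(n+1)}\le1+2\delta(m-1).
\end{equation}
Then, for all $k>n$, $y\in S$ and $v\in I_\delta^k$, there is $w\in[-\frac12,\frac32]^k$ with
$$F_w(y)=F_v(y),\qquad w_0,\dots,w_{k-n-1}\in V.$$
Moreover $\K(I_\delta)\subset\K(V)$, and these sets have non-empty interior.
\end{proposition}

\begin{proof}
Fix $i\le k-n-1$. Let $g_r$ be the derivative of the state $F_{w_i}\circ\dots\circ F_{w_{k-1}}(y)$ with respect to $w_{i+r}$. Since $P(B)=0$, we have $b=\sum_jp_jB^{n_j}b$. By Cramer's rule and Lemma~\ref{lem:det},
$$g_0=\sum_j\tilde p_j(w)\,g_{n_j},\qquad|\tilde p_j(w)|\le e^{2\kappa}|p_j|,$$
where the $\tilde p_j$ are continuous on $\R^k$. Consider the equations $\dot w_i=1$ and $\dot w_{i+n_j}=-\tilde p_j(w)$, with the other inputs fixed. Their right-hand side is bounded and continuous, so solutions exist for all positive and negative times. The state is constant along them. Thus we can change $w_i$ by any amount $x$ and preserve $F_w(y)$, while changing each $w_{i+n_j}$ by at most $e^{2\kappa}|p_j||x|$.

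Start from $w=v$. For $i=0,1,\dots,k-n-1$, move $w_i$ in this way to a nearest point of $V$. Inputs that are already rounded are not affected. Suppose that all moves so far had $|x|\le\eta/2$. An unrounded input has received at most one correction for each $j$, so its total change is at most
$$\Lambda'\eta/2\le\eta/2+\delta(v_+-v_-).$$
It therefore lies in $[v_--\eta/2,v_++\eta/2]\subset[-\frac12,\frac32]$, and the next move also has $|x|\le\eta/2$. The first claim follows by induction.

Let $y_f\in\K(I_\delta)$. For each $k>n$ we have $y_f=F_v(y)$ with $v\in I_\delta^k$ and $y\in S$. By the first claim, $y_f=F_\pi(y')$ with $\pi\in V^{k-n}$, where $y'$ lies in a bounded set independent of $k$. Hence
$$\dist(y_f,\K(V))\le e^{\lambda(k-n)\tau}\dist(y',\K(V))\longrightarrow0 .$$
Finally, fix $y\in\K(I_\delta)$. The map $v\mapsto F_v(y)$ sends $I_\delta^{n+1}$ into $\K(I_\delta)$, and it is a submersion by Lemma~\ref{lem:det}. So $\K(I_\delta)$ has interior points. \hfill$\Box$
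\end{proof}

\begin{theorem}\label{th:1}
Let $\rho>0$ and $0<\delta<\frac12$. There are $c,C>0$, depending only on $\rho$ and $\delta$, such that the following holds for every system \eqref{eq:ode} satisfying $(H)$ and $\ell L^2/\sigma\le\rho$.
\begin{enumerate}
\item Suppose that
$$a\le c\log m\qquad\mbox{or}\qquad a+C\big(\sqrt{1+a}+a/M\big)\le\log m .$$
Then $\K(V)$ contains $\K(I_\delta)$ and has non-empty interior. For every target, every $y\in S$ and every $k$,
$${\bf v}_k^V(y)\le{\bf v}_k^{I_\delta}(y)+2\sqrt M\,e^{\lambda k\tau}.$$
\item If $a\cdot\max(\frac14,\,1-\rho/M^2)>\log m$, then $\K(V)$ has Lebesgue measure zero.
\end{enumerate}
In particular, fix $\varepsilon>0$ and let $m$ and $M$ be large enough in terms of $\varepsilon,\rho,\delta$. Then the first conclusion holds if $a\le(1-\varepsilon)\log m$, and the second holds if $a\ge(1+\varepsilon)\log m$.
\end{theorem}

\begin{proof}
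From \eqref{eq:a} and $Mh\le L$ we get
\begin{equation}\label{eq:rho}
\ell\tau M^3\le\rho a/2 .
\end{equation}
1. By Proposition~\ref{prop:round} and \eqref{eq:value}, it is enough to check \eqref{eq:cond}.

If $a\le1/(8\gamma)$, then part 1 of Lemma~\ref{lem:filter} applies by \eqref{eq:a}. With \eqref{eq:rho} it gives $\log\Lambda'\le6/\gamma+4\rho\gamma a$. Choose $\gamma$ large, and then $c_0>0$ small. Then $\Lambda'\le1+2\delta$ whenever $a\le c_0$, and \eqref{eq:cond} holds for every $m\ge2$.

For arbitrary $a$, use part 2 of Lemma~\ref{lem:filter} with $M\mu=\min(M,\sqrt{1+a})$. This gives
\begin{align*}
\log\Lambda'&\le a+M\mu+\log\big(11(1+a+M\mu)\big)+\frac{44\rho a}{M\mu}\\
&\le a+C_1\big(\sqrt{1+a}+a/M\big),
\end{align*}
where $C_1$ depends only on $\rho$. Put $C=C_1+\log\frac1{2\delta}$. The second hypothesis then yields $\Lambda'\le2\delta m$, which implies \eqref{eq:cond}.

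For $a>c_0$, the left-hand side of the second hypothesis is at most $C_2a$, with $C_2=C_2(\rho,\delta)$. With $c=1/C_2$, the first hypothesis thus implies either $a\le c_0$ or the second hypothesis.

2. As in Lemma~\ref{lem:det}, $\det J\le(1+2\ell\Delta t)^M\det J_0$. By \eqref{eq:rho},
$$0<\det DF_u\le e^{-a+2\ell\tau M}\le e^{-a(1-\rho/M^2)}.$$
Also, $\lambda<0$ and $M\ge2$ imply $\max f'<\sigma/h^2$. Hence $\det J\le e^{\tr(J-I)}\le e^{-M\sigma\Delta t/h^2}$, and $\det DF_u\le e^{-a/4}$ by \eqref{eq:a}. Both bounds pass to the exact flow. So $m\sup\det DF_u<1$. Since $\K(V)$ is the union of its $m$ images, its measure is zero. \hfill$\Box$
\end{proof}

\begin{remark}\label{rk:sym}
Suppose that the same value $u$ is applied at both ends, and that $M\ge3$. The limit set then lies in the invariant subspace of symmetric states. In the natural orthonormal basis of this subspace, ${\cal L}_h$ is again symmetric and tridiagonal with positive off-diagonal entries. The reaction has a diagonal Jacobian, and the input acts on the first coordinate. The same proof shows that $\K(V)\supset\K(I_\delta)$, with non-empty relative interior, when $a\le c_0$.
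\end{remark}

\begin{example}
The full-size system of \cite[Example 2]{LF} has $\sigma=1$, $L=4$, $M=10$, $\tau=0.1$ and $f(y)=y(1-y)(y-0.3)$, with six modes that are equal at both ends. On the five-dimensional space of symmetric states, ${\cal L}_h$ has trace $-9/h^2<-68$. Since $\max f'<0.27$, one period multiplies volumes in that space by less than $e^{-6.6}<1/6$. So almost every symmetric target has a positive limiting cost.

On the other hand, the target $(0.3,\dots,0.3)$ is the steady state for $u=0.3$. By Remark~\ref{rk:sym}, its optimal cost tends to zero exponentially for {\em every} sufficiently small fixed $\tau$, even if only the values $0$ and $1$ are used.
\end{example}

\subsection{Linear systems in any dimension}\label{ss:linear}

The preceding proof uses a tridiagonal structure and a positive spectrum. For linear systems we can dispense with both. Let $A$ be a real $d\times d$ matrix of spectral radius less than $1$. Let $b$ be {\em cyclic}, meaning that $b,Ab,\dots,A^{d-1}b$ span $\R^d$. Up to translation and scaling, the limit set of $y\mapsto Ay+ub$ with $m$ equally spaced inputs is
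$$\K_m=\Big\{\sum_{i\ge0}u_iA^ib:\ u_i\in U_m\Big\},\qquad U_m=\{0,\dots,m-1\}-\tfrac{m-1}2 .$$
In this section and in Appendix 2, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L^2$ norm. Functions are extended by zero. Recall that a function in $H^1(\R^d)$ that vanishes outside a bounded open convex set $\Omega$ belongs to $H^1_0(\Omega)$.

\begin{definition}
A bounded open convex set $\Omega\subset\R^d$ is {\em wide} if there is $g\in H_0^1(\Omega)$ with $\|g\|=1$ and $\|\partial_vg\|\le|v|$ for all $v\in\R^d$.
\end{definition}

The cube $(-\frac\pi2,\frac\pi2)^d$ is wide: take a product of cosines. By the one-dimensional Poincar\'e inequality, a wide set has width at least $\pi$ in every direction. If it is also symmetric about $0$, it therefore contains the open ball of radius $\pi/2$.

\begin{lemma}[after \cite{GFL}]\label{lem:trim}
Let $\Omega$ be wide, $|e|=1$, $0<T<\frac32$ and $t=T/2-T^2/3$. Let $l(y)$ be the length of the interval $\{s\in(-T,T):y+se\in\Omega\}$. Then $\Omega'=\{y:l(y)>2t\}$ is wide.
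\end{lemma}

\begin{proof}
The argument is given in Appendix 2.
\end{proof}

\begin{lemma}\label{lem:stam}
Suppose that $A$ is invertible and $AA^\top+bb^\top=I$. If $\Omega$ is wide, then so is $A\Omega+(-\frac\pi2,\frac\pi2)b$.
\end{lemma}

\begin{proof}
This is a form of Stam's inequality. Let $g$ show that $\Omega$ is wide. Put $g_1(y)=|\det A|^{-1/2}g(A^{-1}y)$, and $\chi(s)=\sqrt{2/\pi}\cos s$ for $|s|<\pi/2$. Define
$$G(y,s)=g_1(y-sb)\chi(s),\qquad g_2(y)=\|G(y,\cdot)\|_{L^2(\R)}.$$
Then $\|g_2\|=1$, and $g_2$ vanishes outside the required set. For all $v\in\R^d$ and $\alpha,\varepsilon\in\R$,
$$|g_2(y+\varepsilon v)-g_2(y)|\le\|G(y+\varepsilon v,\cdot+\varepsilon\alpha)-G(y,\cdot)\|_{L^2(\R)}.$$
Hence $g_2\in H^1$. Using $\int\chi\chi'=0$ and $\|\chi\|=\|\chi'\|=1$, we obtain
$$\|\partial_vg_2\|^2\le\|(\partial_v+\alpha\partial_s)G\|^2=\|\partial_{v-\alpha b}\,g_1\|^2+\alpha^2.$$
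Take $\alpha=b^\top v$, so that $v-\alpha b=AA^\top v$. The right-hand side is then at most $|A^\top v|^2+(b^\top v)^2=|v|^2$. \hfill$\Box$
\end{proof}

\begin{theorem}\label{th:2}
Let $A$ be a real $d\times d$ matrix of spectral radius less than $1$, let $b$ be cyclic, and let $m\ge2$. If
\begin{equation}\label{eq:det}
|\det A|\ge\bigg(1+\Big(\frac{3(m-1)^2}{8\pi(m+1)}\Big)^2\bigg)^{-1/2},
\end{equation}
then $0$ is an interior point of $\K_m$. This holds in particular if $|\det A|\ge0.9993$, or if $m|\det A|\ge9$. If $m|\det A|<1$, then $\K_m$ has measure zero.
\end{theorem}

\begin{proof}
The last claim is the volume count used in Theorem~\ref{th:1}. Assume \eqref{eq:det}.

The Gramian $W=\sum_{i\ge0}A^ibb^\top(A^\top)^i$ is positive definite and satisfies $W=AWA^\top+bb^\top$. After the change of coordinates $W^{-1/2}$, we may suppose $AA^\top+bb^\top=I$. Then $(\det A)^2=1-|b|^2$, and $\beta:=|A^{-1}b|$ satisfies
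$$\beta^2=b^\top(I-bb^\top)^{-1}b=(\det A)^{-2}-1 .$$
Put $e=A^{-1}b/\beta$, $T=\frac{3(m-1)}{4(m+1)}$ and $t=T/2-T^2/3$. Then $(m+1)t-T=\frac{3(m-1)^2}{16(m+1)}$, so \eqref{eq:det} says precisely that
\begin{equation}\label{eq:cover}
T-2t+\pi\beta/2\le(m-1)t .
\end{equation}
With the notation of Lemma~\ref{lem:trim}, let $\Omega_0=(-\frac\pi2,\frac\pi2)^d$ and
$$\Omega_{k+1}=A\Omega_k'+(-\tfrac\pi2,\tfrac\pi2)b=A\big(\Omega_k'+(-\tfrac{\pi\beta}2,\tfrac{\pi\beta}2)e\big).$$
These sets are symmetric, and they are wide by Lemmas~\ref{lem:trim} and \ref{lem:stam}. So each contains the open ball of radius $\pi/2$.

Let $y\in\Omega_k'$. The line $y+\R e$ meets $\Omega_k$ in an open segment $Z$ of length greater than $2t$, and $y\in Z+(-(T-2t),T-2t)e$. By \eqref{eq:cover},
$$y+(-\tfrac{\pi\beta}2,\tfrac{\pi\beta}2)e\ \subset\ Z+[-(m-1)t,(m-1)t]\,e\ =\ Z+2tU_me .$$
The equality holds because consecutive translates of $Z$ overlap. Applying $A$ gives $\Omega_{k+1}\subset A\Omega_k+(2t/\beta)U_mb$. By induction,
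$$\Omega_k\subset A^k\Omega_0+\frac{2t}{\beta}\Big\{\sum_{i<k}u_iA^ib:\ u_i\in U_m\Big\}.$$
Since $A^k\to0$ exponentially and $\K_m$ is compact, the ball of radius $\pi/2$ lies in $(2t/\beta)\K_m$.

The right-hand side of \eqref{eq:det} decreases with $m$. For $m=2$ it equals $(1+(8\pi)^{-2})^{-1/2}<0.9993$. For $m\ge3$ we have $(m-1)^2/(m+1)\ge m-3\ge0$, and Cauchy--Schwarz gives
$$m^2=(3+(m-3))^2\le\Big(9+\frac{64\pi^2}9\Big)\bigg(1+\Big(\frac{3(m-3)}{8\pi}\Big)^2\bigg).$$
As $9+64\pi^2/9<81$, the condition $m|\det A|\ge9$ implies \eqref{eq:det}. \hfill$\Box$
\end{proof}

\begin{remark}
Let $\dot y={\cal A}y+ub_0$ be any exponentially stable discretized linear reaction-diffusion system, with any number of species and in any space dimension. Assume that the sampled system is controllable. Since $\det e^{\tau{\cal A}}=e^{\tau\tr{\cal A}}$, its limit set has interior points if
$$\tau|\tr{\cal A}|\le\max(7\cdot10^{-4},\ \log m-\log9),$$
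and it is null if $\tau|\tr{\cal A}|>\log m$. For standard finite differences on a fixed domain in $\R^D$, the threshold is thus $\tau\asymp h^{D+2}\log m$. Without controllability, Theorem~\ref{th:2} applies to the restriction to the controllable subspace.
\end{remark}

\section{Final Remarks}\label{sec:final}

In both settings, whether the limit set contains a cell is decided, up to the stated margins, by comparing the number of modes with the volume contraction over one period. The results hold for every admissible parameter value, with no genericity or arithmetic assumption. They concern spatially discretized systems, and the required switching rate diverges as $h\to0$.

Two questions remain. First, we do not determine the best constants for a fixed $m$. For $m=2$, the bound of \cite{HS} is still better than \eqref{eq:det} in dimensions up to several hundred. Second, our nonlinear result is limited to scalar equations in one space dimension, because Lemma~\ref{lem:det} needs a tridiagonal Jacobian. Theorem~\ref{th:2} suggests what the threshold should be in general.

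\section*{Appendix 1: Proof of Lemma \ref{lem:filter}}

\begin{proof}
1. We use the exponents of G\"unt\"urk \cite{G03}, indexed here by $0\le j\le N:=M-1$:
$$n_j=1+\gamma j^2.$$
The length is $2+\gamma N^2\le\gamma M^2$. By Lemma~\ref{lem:mono}, we may suppose that all roots equal $q=e^{-1/(2\gamma M)}$. Lagrange interpolation at the nodes $n_j$, evaluated at $0$, then gives
$$p_j=q^{-n_j}\prod_{i\ne j}\frac{n_i}{n_i-n_j}.$$
Put $E=e^{\pi^2/(6\gamma)}$, so that $\prod_{i\ge1}(1+\frac1{\gamma i^2})\le E$. Then $|p_0|\le q^{-1}E$. For $j\ge1$,
$$|p_j|\le\frac{q^{-n_j}E}{\gamma j^2}\prod_{1\le i\le N,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2q^{-n_j}E}{\gamma j^2}\cdot\frac{N!^2}{(N-j)!\,(N+j)!}.$$
The last fraction equals $\prod_{i=1}^j(1-\frac j{N+i})$, which is at most $e^{-j^2/(2M)}=q^{\gamma j^2}$. Hence
$$\sum_j|p_j|\le q^{-1}E\Big(1+\frac{\pi^2}{3\gamma}\Big)\le e^{(1+\pi^2)/(2\gamma)}\le e^{6/\gamma}.$$

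2. Replace each $q_i$ by $\min(q_i,e^{-\mu})$. This increases $a$ by at most $M\mu$. By Lemma~\ref{lem:mono}, it is therefore enough to assume $q_i\le e^{-\mu}$ and to obtain the weight $11(1+a)e^a$.

Let $\|\cdot\|_1$ denote the sum of the absolute values of the Taylor coefficients. Call two power series {\em congruent} if their difference vanishes at the $q_i$, with multiplicity. Put
$$\Phi(z)=\prod_i\frac{q_i-z}{1-q_iz},\qquad \Psi(z)=e^a(1-z)^2\Phi(z)=1-zH(z).$$
On the unit circle, $|\Phi|=1$, $|\Phi'|\le\sum_i(1-q_i^2)/|1-q_iz|^2$ and $|1-z|\le2|1-q_iz|$. Since $\sum_i(1-q_i^2)\le2a$, we get $|\Psi'|\le(4+8a)e^a$ there. By Cauchy--Schwarz and Parseval,
$$\|H\|_1\le\frac{\pi}{\sqrt6}(4+8a)e^a\le11(1+a)e^a .$$

Next we replace $H$ by a polynomial. Let $R=e^{\mu/2}$. On $|z|=R$, a factor of $\Phi$ with root $e^{-s}$, where $s\ge\mu$, has modulus at most
$$R\,\frac{1-e^{-s-\mu/2}}{1-e^{-s+\mu/2}}\le R\,\frac{s+\mu/2}{s-\mu/2}\le3R<5 .$$
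So $|\Phi|\le5^M$ on $|z|=R$. As $\Phi(1/z)=1/\Phi(z)$, we also have $|1/\Phi|\le5^M$ on $|z|=1/R$. For $n=\lceil10M/\mu\rceil$ and $|z|>1/R$, put
$$g(z)=\frac{\Phi(z)}{2\pi i}\oint_{|\zeta|=1/R}\frac{\zeta^n\,d\zeta}{\Phi(\zeta)(z-\zeta)} .$$
This is $\Phi$ times the sum of the principal parts of $z^n/\Phi$ at the $q_i$. Hence $g$ extends holomorphically to $|z|\le R$, has real coefficients, and is congruent to $z^n$. On $|z|=R$ we have $|g|\le25^MR^{-n}/\mu$, because $R-1/R\ge\mu$. Cauchy's estimates and $1-1/R\ge\mu/4$ then give
$$\|g\|_1\le4\mu^{-2}25^MR^{-n}\le4M^2(25e^{-5})^M\le\tfrac12\qquad(M\ge2).$$
Write $H=H_0+z^nH_1$ with $\deg H_0<n$, and replace $H$ by $H_0+gH_1$. This preserves the congruence class, does not increase the norm, and at least halves the norm of the part of degree $\ge n$. The iterates therefore converge to a polynomial $\tilde H$ of degree less than $n$, congruent to $H$, with $\|\tilde H\|_1\le\|H\|_1$.

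Thus, in the $M$-dimensional space $\R[z]/\prod_i(z-q_i)$, the element $1$ is a combination of $z,\dots,z^n$ of weight at most $\|H\|_1$. Among such combinations of least weight, one with minimal support uses linearly independent elements, so it has at most $M$ terms. It has exactly $M$ terms by Descartes' rule. This gives a filter of length at most $n+1\le11M/\mu$. \hfill$\Box$
\end{proof}

\section*{Appendix 2: Proof of Lemma \ref{lem:trim}}

\begin{proof}
For $g\in H^1(\R^d)$, let $E(g)=\int\nabla g\,\nabla g^\top$. For a positive definite matrix $Q$ and a non-empty bounded open convex set $D$, let
$$\lambda_Q(D)=\min\{\tr(QE(g)):\ g\in H^1_0(D),\ \|g\|=1\}.$$
We use the following theorem of Brascamp and Lieb \cite[Section 6]{BL}, which passes from $Q=I$ to any $Q$ by a linear change of variables:
\begin{equation}\label{eq:BL}
\lambda_Q((1-\theta)D+\theta\tilde D)\le(1-\theta)\lambda_Q(D)+\theta\lambda_Q(\tilde D),\qquad0\le\theta\le1 .
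\end{equation}

We first show that $D$ is wide if $\lambda_Q(D)\le\tr Q$ for all positive definite $Q$. Let ${\cal E}$ be the set of symmetric matrices that dominate $E(g)$ for some $g\in H_0^1(D)$ of norm $1$. It is closed, by Rellich's theorem and weak lower semicontinuity. It is convex, because $g=((1-\theta)g_0^2+\theta g_1^2)^{1/2}$ satisfies $E(g)\preceq(1-\theta)E(g_0)+\theta E(g_1)$.

If $I\notin{\cal E}$, separation gives a symmetric $Q$ with $\tr Q<\inf_{X\in{\cal E}}\tr(QX)$. Since ${\cal E}$ is upward closed, $Q\succeq0$. The strict inequality persists for $Q+\varepsilon I$ with small $\varepsilon>0$, which contradicts the hypothesis. So $I\in{\cal E}$, that is, $D$ is wide.

Now put $D_r=\{l>2r\}$ for $r\ge0$, so that $\Omega'=D_t$. The function $l$ is concave on $D_0=\Omega+(-T,T)e$. Hence the $D_r$ are bounded, open and convex, and
$$(1-\theta)D_r+\theta D_{r'}\subset D_{(1-\theta)r+\theta r'} .$$
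By \eqref{eq:BL}, $r\mapsto\lambda_Q(D_r)$ is convex and non-decreasing on the interval where $D_r\ne\emptyset$.

Let $g$ show that $\Omega$ is wide. Replacing it by $|g|$, we may suppose $g\ge0$. Put
$$G(y,s)=(2T)^{-1/2}g(y+se)\,{\bf 1}_{|s|<T},$$
and let $G^*(y,\cdot)$ be the symmetric decreasing rearrangement of $G(y,\cdot)$. Rearrangement preserves $L^2$ norms and does not increase $L^2$ distances. Therefore
$$\|G^*(\cdot+v,\cdot)-G^*\|\le\|g(\cdot+v)-g\|\le|v|\qquad(v\in\R^d).$$
It follows that $G^*(\cdot,s)\in H^1$ for almost every $s$, and that $\int E(G^*(\cdot,s))\,ds\preceq I$. Also, $G^*(\cdot,s)$ vanishes outside $D_{|s|}$. So the probability measure $\omega(ds)=\|G^*(\cdot,s)\|^2ds$ is carried by $\{s:D_{|s|}\neq\emptyset\}$, and
\begin{equation}\label{eq:avg}
\int\lambda_Q(D_{|s|})\,\omega(ds)\le\tr Q .
\end{equation}

It remains to estimate the mean of $|s|$. For $\phi\ge0$ on $\R$, the layer-cake formula gives
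$$\int|s|\,\phi^*(s)\,ds=\frac14\iint\min(\phi(s),\phi(s'))\,ds\,ds'.$$
Writing $g_s=g(\cdot+se)$, we have
$$\int\min(g_s^2,g_{s'}^2)=1-\frac12\int|g_s^2-g_{s'}^2|\ge1-\|g_s-g_{s'}\|\ge1-|s-s'|.$$
Apply the layer-cake identity to $\phi=G(y,\cdot)^2$ and integrate in $y$. This gives
$$\int|s|\,\omega(ds)\ge\frac1{8T}\int_{-T}^T\!\int_{-T}^T(1-|s-s'|)\,ds\,ds'=\frac T2-\frac{T^2}3=t .$$
In particular $D_t\ne\emptyset$. By monotonicity, Jensen's inequality and \eqref{eq:avg}, $\lambda_Q(D_t)\le\tr Q$ for every positive definite $Q$. Hence $D_t$ is wide. \hfill$\Box$
\end{proof}

\end{document}
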